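# Commutative Compression Is Universal for Modular Gradient Aggregation with Four or More Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressors that commute with summation can be run by all-reduce, so their traffic per worker does not grow with the system. We prove a converse. Let the workers hold vectors in $\mathbb Z_q^d$, and consider any randomized interactive protocol that solves a task about their sum modulo $q$, with no assumption on how the sum is split among them. If four workers can solve the task with $T$ bits, then $O(T^{10})$ adaptively chosen linear measurements of the sum solve it too, with an arbitrarily small constant increase in error. The bound is independent of $d$ and $q$, and each measurement is a one-word all-reduce for any number of workers. For $q=2$, this shows that randomized four-party communication for XOR functions, including partial ones, is polynomially equivalent to randomized parity decision tree depth. With more workers the overhead disappears. A protocol with $c$ bits per worker yields $3c$ measurements once there are $\Omega(c)$ workers, and measurements of total size $(1+\epsilon)c$ bits once there are $\Omega(q^2\epsilon^{-3}(c+\log(q/\epsilon)))$ workers. The results bound communication only, not local computation or rounds.

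## 1 Introduction

When workers sparsify their gradients independently, the support of the sum grows with the number of workers. Chen et al. [1] study this *gradient build-up* and remove it in ScaleCom. All workers keep the coordinates chosen by one leader, so compression commutes with summation. The quality of the choice is guaranteed under an assumption that the leader's top-$k$ indices overlap those of the sum.

Commutativity is a convenient way to avoid build-up, but it looks restrictive. Workers could instead exchange nonlinear summaries, negotiate over many rounds, or rely on a server to merge their messages. This raises two questions about guarantees that assume no similarity between workers.

**(a) Is build-up ever forced?** Can a task be cheap for a few workers and much more expensive, per worker, for many?

**(b) What does commutativity cost?** In a large system, can a general protocol use less traffic than every commutative one?

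We answer both questions for fixed-point arithmetic with wrap-around, and for all tasks at once. The cost per worker is bounded by a polynomial in the four-worker cost, times the word length. With sufficiently many workers, commutative compression is optimal up to a factor $1+\epsilon$. Table 1 compares these results with earlier ones.

**Table 1:** Conversions of protocols into linear measurements. Here $c$ is the number of bits per worker, and $\epsilon$ is a fixed constant.

| Result | Interaction | Randomized | Workers | Measurements |
|---|---|---|---|---|
| Yao [2]$^a$ | arbitrary | no | 4 | $\mathrm{poly}(c)$ |
| Hatami et al. [3]$^a$ | arbitrary | no | 2 | $\mathrm{poly}(c)$ |
| Hosseini et al. [4] | one-way | yes | $\Omega(d\log q)$ | $O(c)$ |
| **Theorem 1** | **arbitrary** | **yes** | **4** | $O(c^{10})$ |
| **Theorem 2(a)** | **arbitrary** | **yes** | $\Omega(c)$ | $3c$ |
| **Theorem 2(b)** | **arbitrary** | **yes** | $\Omega(q^2(c+\log q))$ | $(1+\epsilon)c$ bits in total |

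$^a$ For total Boolean functions and $q=2$.

### 1.1 Challenges and Related Works

**Compression and all-reduce.** GradiVeQ [5], PowerSGD [6], sketched SGD [7] and ARC-Top-$K$ [8] are all designed so that compressed messages can be added. These works construct particular compressors. Our question concerns the power of the whole class.

**Optimality of linear sketches.** Li, Nguyen and Woodruff [9] showed that algorithms for very long integer update streams can be replaced by linear sketches. Ai et al. [10] extended this to several passes. Closest to Theorem 2 is the work of Hosseini, Lovett and Yaroslavtsev [4] on modular updates. They use Fourier analysis to convert one-way protocols, with a number of players that grows with the dimension. We use their idea of measuring the characters on which many players are biased.

**Protocols for XOR functions.** Yao [2] used Sanders' additive structure theorem [11] to convert deterministic four-party protocols into parity decision trees. Hatami, Hosseini and Lovett [3] did so for two parties. The randomized analogue is a well-known question, and Kannan et al. [12] study its one-way form. We are not aware of an earlier polynomial conversion for randomized interactive protocols with any constant number of parties.

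**The difficulty of randomized interaction.** As in the lifting theorem of Göös, Pitassi and Watson [13], we sample the transcript of the protocol on random inputs with a prescribed sum. This must work for every sum. Conditioning on the sum correlates the workers, and interaction lets them exploit the correlation. One could try to make each worker's input pseudorandom on most cosets of a subgroup, but that requires tower-type bounds [14]. We prove that a weaker property has polynomial cost, using the almost-periodicity method of Croot and Sisask [15] and Sanders [11], and that this property suffices.

### 1.2 Contributions

1. We prove a regularity lemma with polynomial bounds. After a few linear measurements of two independent inputs are revealed, their sum is nearly uniform on its coset, on average (Lemma 2).
2. We simulate every protocol with at least four workers by a commutative compressor, with polynomial overhead independent of $d$ and $q$ (Theorem 1).
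3. For many workers we obtain linear overhead, and then overhead $1+\epsilon$, at thresholds independent of $d$ (Theorem 2).
4. We derive consequences for build-up, top-$k$ contraction and XOR functions (Section 4).

## 2 Gradient Aggregation and All-Reduce

Fix $q\ge2$ and let $G=\mathbb Z_q^d$. Worker $i\in[n]$ holds $x_i\in G$, and the *aggregate* is $z=x_1+\dots+x_n$. The case $q=2^w$ is $w$-bit two's complement arithmetic. We write $\mathrm{TV}$ for total variation distance. All implied constants are absolute.

**Protocols.** The workers share a random string and write bits, one at a time, on a public board. The board and the string determine the next writer and the final output. A written bit may also depend on the writer's input.

The *length* of a protocol is the maximum number of bits written. It has *load* $c$ if its length is at most $nc$. This model includes rings, trees and parameter servers. Messages from a server are free, since everyone can recompute them.

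We write $\Pi(z)$ for the output distribution of a protocol $\Pi$ when its inputs are uniform subject to having sum $z$.

**Commutative compressors.** A commutative compressor $\mathcal C$ chooses vectors $v_1,v_2,\ldots\in G$, learns the values $\langle v_j,z\rangle\bmod q$, and produces an output. Each choice may depend on shared randomness and earlier answers. Its output distribution is $\mathcal C(z)$. Every query is a one-word all-reduce, because

$$\Big\langle v_j,\sum_i x_i\Big\rangle=\sum_i\langle v_j,x_i\rangle \pmod q .$$

The *word cost* is the maximum number of queries. Given the earlier answers, the $j$th answer has $m_j$ possible values, where $m_j$ divides $q$ and depends only on $v_1,\dots,v_j$. The *bit cost* is the maximum of $\sum_j\log_2m_j$.

*Remark 1.* A receiver who knows a sender's earlier values needs only $\lceil\log_2m_j\rceil$ bits to learn the next one. This also holds for partial sums on a reduction tree. Hence word cost $r$ gives load $r\lceil\log_2q\rceil$ for every $n$. If $q$ is a power of two, bit cost $\beta$ gives load $\beta$ for every $n$.

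**Tasks.** A *task* specifies a set of acceptable outputs for each $z$. A protocol solves it with error $\delta$ if, on every input, its output is acceptable for the aggregate with probability at least $1-\delta$. Promises about $z$, such as approximate sparsity, are allowed. Promises about the individual $x_i$ are not.

If $\Pi$ has error $\delta$ and $\mathrm{TV}(\mathcal C(z),\Pi(z))\le\epsilon$ for all $z$, then $\mathcal C$ has error at most $\delta+\epsilon$.

## 3 From Protocols to Commutative Compressors

This section gives the construction and the main statements. Proofs are in Appendices B–D.

**Mixing property.** Let $W\le V$ be subgroups of $G$. We say that $W$ has *corank* at most $r$ in $V$ if

$$W=\{x\in V:\langle v_1,x\rangle=\dots=\langle v_r,x\rangle=0\}$$

for some $v_1,\dots,v_r\in G$. If the coset $z+V$ is known, then $r$ queries determine $z+W$.

Throughout, $0<\eta<1$ and $K\ge\max\{2,1/\eta\}$. The first lemma is a form of a known almost-periodicity result [11, 15]. We include a proof because we need it for subgroups of $\mathbb Z_q^d$, uniformly in $q$.

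**Lemma 1.** *Let $W\le V\le G$. Let $A\subseteq V$ and $B\subseteq W$ satisfy $|A|\ge|V|/K$ and $|B|\ge|W|/K$, and let $f:V\to[0,1]$. There is a subgroup $W'$ of corank $O(\eta^{-2}\log^4K)$ in $W$ such that*

$$\big|\mathbb E f(a+b+w)-\mathbb E f(a+b)\big|\le\eta\qquad\text{for all }w\in W',$$

*where $a\in A$ and $b\in B$ are independent and uniform.*

Suppose that each of the nonempty sets $A,B$ lies in a coset of $V$. Their *defect* $D_V(A,B)$ is the total variation distance between the law of $a+b$ and the uniform law on the coset $A+B+V$. For $W\le V$, define

$$\overline D_W(A,B)=\mathbb E_{a\in A,\,b\in B}\;D_W\big(A\cap(a+W),\,B\cap(b+W)\big).$$

This is the expected defect after both inputs are revealed modulo $W$.

**Lemma 2.** *Consider at most three pairs $(A,B)$ of nonempty sets, each set lying in a coset of $V$. There is one subgroup $W$ of corank $O(\eta^{-4}\log^5K)$ in $V$ such that every pair satisfies*

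$$\overline D_W(A,B)\le2\eta+\frac1K\Big(\frac{|V|}{|A|}+\frac{|V|}{|B|}\Big).\tag{1}$$

**The compressor.** Fix a deterministic four-worker protocol that writes exactly $T$ bits. Group the workers into the pairs $(1,2)$ and $(3,4)$. We build a tree of *states*

$$s=(\pi,V,A_1,A_2,A_3,A_4).$$

Here $\pi$ is a partial transcript, each $A_j$ is a nonempty subset of a coset of $V$, and all inputs in $A_1\times\dots\times A_4$ produce $\pi$. At the root, $\pi$ is empty and $V=A_1=\dots=A_4=G$.

Let $i$ be the next writer at $s$, and split $A_i=A_i^0\cup A_i^1$ according to the bit written. Apply Lemma 2 to the following pairs, omitting any that contains an empty set:

- the writer's pair, with $A_i$ replaced by $A_i^0$;
- the writer's pair, with $A_i$ replaced by $A_i^1$;
- the other pair.

Fix the resulting subgroup $W=W(s)$. Divide each $A_j$ into *cells* by the cosets of $W$, and divide the writer's cells further by the bit. A child of $s$ consists of one nonempty cell for each worker, the subgroup $W$, and the extended transcript.

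The tree does not depend on $z$. A state is *consistent* with $z$ if $z\in A_1+\dots+A_4+V$. The compressor takes a random walk through consistent states.

> **Algorithm 1: Commutative simulation of a four-worker protocol**
>
> Start at the root and repeat the following $T$ times. At the current state $s$, let $a_j$ denote independent uniform elements of $A_j$.
>
> 1. Query $z$ modulo $W=W(s)$, and put $N=|V|/|W|$.
> 2. Draw $Z$ uniformly from the $N$ cosets of $W$ inside $A_1+A_2+V$.
> 3. Compute $\alpha=\Pr[a_1+a_2\in Z]$ and $\beta=\Pr[a_3+a_4\in z-Z]$.
> 4. Continue with probability $\min\{1,N\alpha\}\min\{1,N\beta\}$. Otherwise abort with an arbitrary output.
> 5. Draw $(a_1,a_2)$ conditioned on $a_1+a_2\in Z$. Independently, draw $(a_3,a_4)$ conditioned on $a_3+a_4\in z-Z$.
> 6. Move to the child that contains $(a_1,a_2,a_3,a_4)$.
>
> Return the protocol's output on the final transcript.

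Only Step 1 communicates. The other steps use shared randomness and the coset $z+W$.

**Theorem 1 (four workers).** *Let $\Pi$ be a protocol of length $T\ge1$ for $n\ge4$ workers on $\mathbb Z_q^d$, and let $0<\epsilon<1$. There is a commutative compressor $\mathcal C$ of word cost*

$$O\big(\epsilon^{-4}\,T^5\,(T+\log(1/\epsilon))^5\big)$$

*such that $\mathrm{TV}(\mathcal C(z),\Pi(z))\le\epsilon$ for every $z$.*

**Many workers.** Theorem 1 depends on the total length. In a large system, the load can take its place. A character of the aggregate affects the transcript appreciably only if most workers have largely disclosed its value on their own inputs. Each such character therefore costs $\Omega(n)$ bits.

**Theorem 2 (many workers).** *There is an absolute constant $C$ with the following property. Let $\Pi$ be a protocol of load $c\ge1$ for $n$ workers on $\mathbb Z_q^d$, and let $0<\epsilon<1$. In each case below, there is a commutative compressor $\mathcal C$ with $\mathrm{TV}(\mathcal C(z),\Pi(z))\le\epsilon$ for every $z$.*

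*(a) If $n\ge C(c+\log(1/\epsilon))$, its word cost is at most $3c$.*

*(b) If $n\ge Cq^2\epsilon^{-3}(c+\log(q/\epsilon))$, its bit cost is at most $(1+\epsilon)c$.*

*Remark 2.* When $q$ is a power of two, Remark 1 is a converse to part (b). For large $n$, the optimal load of a task thus equals its optimal commutative bit cost, up to a factor $1+\epsilon$ and an additive $\epsilon$ in the error. Loads below one bit are counted as one.

**Discussion.** The theorems reproduce the behavior of a protocol on a uniformly random split of $z$. They transfer guarantees that hold for all splits, including splits whose partial sums wrap around. They do not transfer guarantees that rely on worker similarity, such as that of [1], or on the absence of overflow. The compressors may also need exponential local computation and more rounds than the original protocol.

## 4 Consequences for Scalability

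In this section, $c\ge1$, $0<\epsilon<1$ and $\ell=c+\log(1/\epsilon)$.

**Corollary 1 (bounded build-up).** *Suppose that a task on $\mathbb Z_q^d$ is solved with error $\delta$ and load $c$ for a single number of workers $n_0\ge4$. Then a commutative compressor solves it with error $\delta+\epsilon$ and word cost $r=O(\epsilon^{-4}\ell^{20})$. If $n_0=4$, then $r=O(\epsilon^{-4}\ell^{10})$. In particular, load $r\lceil\log_2q\rceil$ suffices for every number of workers.*

*Proof.* If $n_0\ge C\ell$, apply Theorem 2(a). Otherwise the length is at most $n_0c\le C\ell^2$, and Theorem 1 applies. For $n_0=4$ the length is at most $4c$. The last claim is Remark 1. ∎

*Remark 3.* The factor $\log q$ cannot be removed. For prime $q$ and $d=1$, four workers can test whether $z=0$ with $O(1)$ bits [16]. A commutative compressor needs at least one nonzero query, which has bit cost $\log_2q$. By Theorem 2(b), the load is $\Omega(\log q)$ for large $n$.

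The convergence analysis of error feedback depends on the contraction coefficient of the compressor [1]. For the next statement, read the entries of $z$ as integers in $(-q/2,q/2]$, and let $z_S$ be $z$ with the entries outside $S$ set to zero.

**Corollary 2 (contraction).** *Suppose that a protocol with at least four workers and load $c$ selects a set $S$ of $k$ indices, and that on every input*

$$\mathbb E\|z-z_S\|^2\le\gamma(z)\|z\|^2 .$$

*Then a commutative compressor of word cost $k+O(\epsilon^{-4}\ell^{20})$ outputs $z_{S'}$, with $|S'|=k$ and*

$$\mathbb E\|z-z_{S'}\|^2\le(\gamma(z)+\epsilon)\|z\|^2 .$$

*If the protocol has at least $C\ell$ workers, word cost $k+3c$ suffices.*

*Proof.* Simulate the selection as in Corollary 1, then query the $k$ chosen entries. For $z\ne0$ the ratio $\|z-z_S\|^2/\|z\|^2$ lies in $[0,1]$, so its expectation changes by at most $\epsilon$. ∎

For a partial Boolean function $f$ on $\mathbb F_2^d$, let $R_4(f)$ be the least length of a protocol that computes $f(x_1+x_2+x_3+x_4)$ with error $1/3$. Let $R^\oplus(f)$ be its randomized parity decision tree depth with error $1/3$.

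**Corollary 3 (XOR functions).** *For every partial Boolean function $f$,*

$$R_4(f)/4\le R^\oplus(f)\le O\big(R_4(f)^{10}\big).$$

*Proof.* The first inequality is Remark 1. The second is trivial for length zero. Otherwise, apply Theorem 1 with $q=2$ and $\epsilon=1/12$, and take the majority of a constant number of runs. ∎

## 5 Conclusion

For modular aggregation without assumptions on the split, adaptive all-reduce captures every protocol with at least four workers. The overhead is always polynomial, and it tends to one in bit cost as the number of workers grows. Our proofs leave open the cases of two and three workers, the best exponent in Theorem 1, and dimension-free analogues for integer or real addition.

## Broader Impact

This work is theoretical. It supports restricting the design of assumption-free compressors to operations that all-reduce already provides. The simulations themselves are not intended for deployment.

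## References

[1] C.-Y. Chen et al. ScaleCom: Scalable sparsified gradient compression for communication-efficient distributed training. *NeurIPS*, 2020.

[2] P. Yao. Parity decision tree complexity and 4-party communication complexity of XOR-functions are polynomially equivalent. *Chicago J. Theoret. Comput. Sci.*, 2016.

[3] H. Hatami, K. Hosseini and S. Lovett. Structure of protocols for XOR functions. *SIAM J. Comput.*, 2018.

[4] K. Hosseini, S. Lovett and G. Yaroslavtsev. Optimality of linear sketching under modular updates. *CCC*, 2019.

[5] M. Yu et al. GradiVeQ: Vector quantization for bandwidth-efficient gradient aggregation in distributed CNN training. *NeurIPS*, 2018.

[6] T. Vogels, S. P. Karimireddy and M. Jaggi. PowerSGD: Practical low-rank gradient compression for distributed optimization. *NeurIPS*, 2019.

[7] N. Ivkin et al. Communication-efficient distributed SGD with sketching. *NeurIPS*, 2019.

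[8] An all-reduce compatible Top-$K$ compressor for communication-efficient distributed learning. arXiv:2510.26709, 2025.

[9] Y. Li, H. L. Nguyen and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.

[10] Y. Ai, W. Hu, Y. Li and D. P. Woodruff. New characterizations in turnstile streams with applications. *CCC*, 2016.

[11] T. Sanders. On the Bogolyubov–Ruzsa lemma. *Analysis & PDE*, 2012.

[12] S. Kannan, E. Mossel, S. Sanyal and G. Yaroslavtsev. Linear sketching over $\mathbb F_2$. *CCC*, 2018.

[13] M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

[14] B. Green. A Szemerédi-type regularity lemma in abelian groups, with applications. *Geom. Funct. Anal.*, 2005.

[15] E. Croot and O. Sisask. A probabilistic technique for finding almost-periods of convolutions. *Geom. Funct. Anal.*, 2010.

[16] E. Viola. The communication complexity of addition. *Combinatorica*, 2015.

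[17] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.*, 2002.

## Appendix A: Preliminaries

Write $u_A$ for the uniform law on $A$, and $*$ for convolution of laws. The characters of $G$ are the maps $\chi(x)=e^{2\pi i\langle v,x\rangle/q}$. Every character of a subgroup extends to $G$. Hence the common kernel of $r$ characters of $W$ has corank at most $r$ in $W$.

For nonempty $A\subseteq W$, put $\phi_A(\chi)=\mathbb E_{a\in A}\chi(a)$. Parseval's identity gives

$$\sum_{\chi\in\widehat W}|\phi_A(\chi)|^2=|W|/|A| .$$

A list $\chi_1,\dots,\chi_r$ of characters of $W$ is *irredundant* if no $\chi_j$ lies in the group generated by its predecessors. Let $m_j\ge2$ be the order of $\chi_j$ modulo that group.

**Fact A.** *Let $x\in W$ be uniform. Given $\chi_1(x),\dots,\chi_{j-1}(x)$, the value $\chi_j(x)$ is uniform on $m_j$ equally spaced points of the unit circle. In particular, its conditional mean is zero.*

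Indeed, $x$ is conditionally uniform on a coset of the common kernel of the predecessors. The restriction of $\chi_j$ to that kernel has order $m_j$.

We also use Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$.

## Appendix B: Proofs of the Mixing Lemmas

### B.1 Proof of Lemma 1

Set

$$p=2\lceil\log_2K\rceil,\qquad h=\lceil\log_2(4\sqrt K/\eta)\rceil,\qquad \xi=\frac{\eta}{16h},\qquad m=\Big\lceil\frac{4p}{\xi^2}\Big\rceil .$$

Then $m=O(\eta^{-2}\log^3K)$. Norms are taken with respect to the uniform law on $V$.

**Step 1: many almost-periods.** Let $F(x)=\mathbb E_{b\in B}f(x+b)$. For $\mathbf b\in B^m$, let $F_{\mathbf b}(x)=\frac1m\sum_jf(x+b_j)$. Integrating Hoeffding's inequality at each $x$ gives

$$\mathbb E_{\mathbf b}\|F_{\mathbf b}-F\|_p^p\le(p/m)^{p/2}.$$

By Markov's inequality, at least half of the tuples satisfy $\|F_{\mathbf b}-F\|_p\le\xi$. These tuples form a set $\mathcal L$ of density at least $\tau=K^{-m}/2$ in $W^m$.

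Some coset of the diagonal subgroup of $W^m$ meets $\mathcal L$ in density at least $\tau$. Choose $\mathbf b\in\mathcal L$ in that coset, and let

$$S=\{t\in W:\mathbf b+(t,\dots,t)\in\mathcal L\}.$$

Then $|S|\ge\tau|W|$. For $t\in S$, both $F$ and $F(\cdot+t)$ are within $\xi$ of $F_{\mathbf b}(\cdot+t)$. Hence $\|F(\cdot+t)-F\|_p\le2\xi$.

**Step 2: smoothing.** Let $H(x)=\mathbb E_{a\in A}F(x+a)$. Let $\widetilde H(x)=\mathbb E H(x+t_1+\dots+t_h)$, with the $t_j$ independent and uniform in $S$. The triangle inequality and Hölder's inequality give

$$|\widetilde H(x)-H(x)|\le K^{1/p}\cdot2h\xi\le\eta/4\qquad(x\in V).\tag{2}$$

Define $g:W\to[0,1]$ by $g(x)=\mathbb E_{a\in A}f(x+a)$, and expand it as $g=\sum_\chi\hat g(\chi)\chi$. On $W$,

$$\widetilde H=\sum_{\chi\in\widehat W}\hat g(\chi)\,\phi_B(\chi)\,\phi_S(\chi)^h\,\chi .$$

By Cauchy–Schwarz and Parseval, $\sum_\chi|\hat g(\chi)\phi_B(\chi)|\le\sqrt K$.

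Let $W'$ be the common kernel of the characters with $|\phi_S(\chi)|\ge1/2$. For $w\in W'$,

$$|\widetilde H(w)-\widetilde H(0)|\le2\cdot2^{-h}\sqrt K\le\eta/2 .$$

With (2), this gives $|H(w)-H(0)|\le\eta$, as required.

**Step 3: the corank.** This step is a form of Chang's lemma [17]. Choose a maximal irredundant list $\chi_1,\dots,\chi_r$ among the characters with $|\phi_S(\chi)|\ge1/2$. Its common kernel is $W'$.

Choose unit complex numbers $\omega_j$ with $\omega_j\phi_S(\chi_j)\ge1/2$, and let $X(x)=\sum_j\operatorname{Re}(\omega_j\chi_j(x))$. Fact A and Hoeffding's lemma give $\mathbb E_{x\in W}e^{X/2}\le e^{r/8}$. Jensen's inequality gives $\mathbb E_{x\in S}e^{X/2}\ge e^{r/4}$. Thus $\tau e^{r/4}\le e^{r/8}$, and

$$r\le8\ln(1/\tau)=O(\eta^{-2}\log^4K).\qquad∎$$

### B.2 Proof of Lemma 2

Translate each set into $V$, which changes no defect. Discard the pairs with $|A|<|V|/K$, since (1) is trivial for them. For each remaining pair, define the potential

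$$\Phi_W(A)=\mathrm{KL}(u_A*u_W\,\|\,u_V)\in[0,\ln K].$$

If $W'\le W$, the laws $u_A*u_{W'}$ and $u_A*u_W$ give equal mass to each coset of $W$, and the second is constant on each such coset. Therefore

$$\Phi_{W'}(A)-\Phi_W(A)=\mathrm{KL}(u_A*u_{W'}\,\|\,u_A*u_W)\ge2\,\mathrm{TV}(u_A*u_{W'},\,u_A*u_W)^2.\tag{3}$$

Start with $W=V$, and suppose that some pair $(A,B)$ violates (1) for the current $W$.

The cosets of $W$ containing fewer than $|W|/K$ points of $B$ hold at most a fraction $|V|/(K|B|)$ of $B$. Defects are at most one. So there is $b_0\in B$ such that the set $B'=(B-b_0)\cap W$ satisfies

$$|B'|\ge|W|/K,\qquad \mathbb E_{a\in A}\,D_W\big(A\cap(a+W),B'\big)>2\eta .$$

Because $B'\subseteq W$, this expectation equals $\mathrm{TV}(u_A*u_{B'},\,u_A*u_W)$.

Let $f$ be the indicator of an event that attains this distance. Apply Lemma 1 to $A$, $B'$ and $f$, and average over $w\in W'$. This gives

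$$\mathrm{TV}(u_A*u_{W'}*u_{B'},\;u_A*u_W)>\eta .$$

Now $u_A*u_W=u_A*u_W*u_{B'}$, and convolution cannot increase total variation distance. Hence $\mathrm{TV}(u_A*u_{W'},u_A*u_W)>\eta$.

Replace $W$ by $W'$. By (3), this pair's potential increases by more than $2\eta^2$, and no potential decreases. The process therefore stops after at most $3\ln K/(2\eta^2)$ replacements. Each adds $O(\eta^{-2}\log^4K)$ to the corank. ∎

## Appendix C: Proof of Theorem 1

If $n>4$, let the fourth worker split its input into $n-3$ uniformly random summands and play workers $4,\dots,n$. This preserves the length and $\Pi(z)$, so we may assume $n=4$.

The compressor first samples the protocol's random string. By convexity of total variation distance, it suffices to treat a deterministic protocol, padded to exactly $T$ bits. Run Algorithm 1 with

$$\eta=\frac{\epsilon}{8T},\qquad K=\frac{2^{T+4}}{\epsilon}.$$

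It makes $O(T\eta^{-4}\log^5K)$ queries, which is the stated bound.

Fix $z$. The states at each depth partition $G^4$. Let $P_z(s)$ be the probability that a uniform input with sum $z$ lies in the state $s$. Let $Q(s)$ be the probability that the algorithm reaches $s$; it reaches only consistent states. For a consistent state, define

$$w(s)=\frac{\prod_j|A_j|}{|G|^3|V|},\qquad D(s)=D_V(A_1,A_2)+D_V(A_3,A_4),\qquad \kappa(s)=\sum_j\frac{|V|}{|A_j|}.$$

At the root, $w=1$, $D=0$ and $\kappa=4$. We compare both $P_z$ and $Q$ with $w$.

**Step 1: a lower bound on $P_z$.** By consistency, $a_1+a_2$ and $z-a_3-a_4$ lie in the same coset $Y$ of $V$. Let $\rho$ and $\rho'$ be their densities with respect to $u_Y$. Counting the inputs with sum $z$ gives

$$P_z(s)=w(s)\,\mathbb E_{y\in Y}\,\rho(y)\rho'(y).$$

For nonnegative numbers $u,u'$,

$$uu'\ge\min\{1,u\}\min\{1,u'\}\ge1-(1-u)_+-(1-u')_+ .\tag{4}$$

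Also $\mathbb E_Y(1-\rho)_+=D_V(A_1,A_2)$ and $\mathbb E_Y(1-\rho')_+=D_V(A_3,A_4)$. Hence

$$P_z(s)\ge(1-D(s))\,w(s).\tag{5}$$

**Step 2: an upper bound on $Q$.** Let $s'$ be a consistent child of $s$ with cells $A_j'$, and put $p_j=|A_j'|/|A_j|$. Either pair of cells determines the coset $Z$. The transition probability is

$$Q(s'\mid s)=\frac1N\min\{1,N\alpha\}\min\{1,N\beta\}\,\frac{p_1p_2}{\alpha}\,\frac{p_3p_4}{\beta}.\tag{6}$$

This is at most $Np_1p_2p_3p_4=w(s')/w(s)$. By induction,

$$Q(s)\le w(s).\tag{7}$$

Fix $(A_1',A_2')$ and sum (6) over the consistent choices of $(A_3',A_4')$. The factors $p_3p_4/\beta$ sum to one. So the algorithm continues with the cells $(A_1',A_2')$ with probability at most $p_1p_2$. Symmetrically, it continues with $(A_3',A_4')$ with probability at most $p_3p_4$. Within each pair, the transition is thus dominated by independent uniform sampling.

**Step 3: defects stay small.** Worker $j$ has at most $2N$ cells, so

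$$\sum_{A_j'}p_j\frac{|W|}{|A_j'|}\le2N\frac{|W|}{|A_j|}=\frac{2|V|}{|A_j|}.$$

By the domination in Step 2, $\sum_{s'}Q(s'\mid s)\kappa(s')\le2\kappa(s)$. Writing $\sum_{(t)}$ for a sum over consistent states of depth $t$, we get

$$\sum\nolimits_{(t)}Q(s)\kappa(s)\le4\cdot2^t.$$

Next apply the same domination to $D$, and use (1). For the writer's pair, average (1) over the bit $e$ with weights $|A_i^e|/|A_i|$. This at most doubles the term $|V|/|A_i|$. We obtain

$$\sum_{s'}Q(s'\mid s)D(s')\le4\eta+\frac{2\kappa(s)}K .$$

Consequently, for $1\le t\le T$,

$$e_t:=\sum\nolimits_{(t)}Q(s)D(s)\le4\eta+\frac{2^{t+2}}K,\tag{8}$$

while $e_0=0$.

**Step 4: conclusion.** The numbers $N\alpha$ and $N\beta$ are the averages of $\rho$ and $\rho'$ over $Z$. By (4) and convexity, the probability of aborting at $s$ is at most $D(s)$. Therefore

$$\sum\nolimits_{(T)}Q(s)\ge1-\sum_{t<T}e_t .$$

By (5) and (7), $\min\{P_z(s),Q(s)\}\ge(1-D(s))Q(s)$. With (8), this gives

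$$\sum\nolimits_{(T)}\min\{P_z(s),Q(s)\}\ge1-\sum_{t=1}^Te_t\ge1-4T\eta-\frac{2^{T+3}}K=1-\epsilon .$$

The true and simulated final states can thus be coupled to agree with probability at least $1-\epsilon$. The final state determines the output. ∎

## Appendix D: Proof of Theorem 2

As before, fix the random string and pad the protocol to a fixed length $T\le nc$. We may assume $n\ge4$. Put

$$L=2\ln(3nc\,2^c/\epsilon).$$

Let $P$ be the law of independent uniform inputs. Let $P_{z+V}$ be this law conditioned on the sum lying in $z+V$, and let $P_z$ be the case $V=\{0\}$.

A reachable node $\pi$ of the protocol tree corresponds to a product set $A_1\times\dots\times A_n$. Write $\phi_i=\phi_{A_i}$. An antichain of nodes has at most $2^{nc}$ members.

### D.1 Fourier estimates

Let $V^\perp$ be the group of characters that are trivial on $V$. Fourier inversion gives

$$P_{z+V}(\pi)=P(\pi)\sum_{\chi\in V^\perp}\overline{\chi(z)}\prod_i\phi_i(\chi).\tag{9}$$

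Hölder's inequality and Parseval's identity give

$$\sum_\chi\prod_i|\phi_i(\chi)|^{2/n}\le\prod_i\Big(\frac{|G|}{|A_i|}\Big)^{1/n}=P(\pi)^{-1/n}.\tag{10}$$

In particular, $P_z(\pi)\le P(\pi)^{1-1/n}$. For any antichain $E$, a second use of Hölder's inequality yields

$$P_z(E)\le\sum_{\pi\in E}P(\pi)^{1-1/n}\le2^cP(E)^{1/2}.\tag{11}$$

### D.2 The simulation

Call a character $\chi$ *exposed* at $\pi$ if

$$\sum_i\big(1-|\phi_i(\chi)|\big)\le L.$$

Attach an irredundant list of characters to each node as follows. Start with the parent's list, or the empty list at the root. Append exposed characters, by a fixed rule, until the list generates a group containing all characters exposed at $\pi$. Let $V_\pi$ be the common kernel of the list. The lists do not depend on $z$.

At $\pi$, the compressor queries the newly listed characters. It then moves to a child $\pi'$ with probability proportional to $P_{z+V_\pi}(\pi')$, choosing arbitrarily if all these numbers vanish.

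A character outside $V_\pi^\perp$ is not exposed at $\pi$. Passing to a child changes only the writer's set, so at the child $\prod_i|\phi_i(\chi)|\le e^{-(L-1)}$. Since $1-2/n\ge1/2$, equations (9) and (10) give

$$|P_z(\pi')-P_{z+V_\pi}(\pi')|\le e^{-(L-1)/2}P(\pi')^{1-1/n}.$$

By (11), these errors sum to at most $2^ce^{-(L-1)/2}$ over each level of the tree.

For nonnegative vectors $u\ne0$ and $u'$,

$$\|u\|_1\,\mathrm{TV}\Big(\frac u{\|u\|_1},\frac{u'}{\|u'\|_1}\Big)\le\|u-u'\|_1,$$

where any law may be used in the second place if $u'=0$. Apply this to the children of each node, and couple the true and simulated paths step by step. They differ with probability at most

$$nc\,2^ce^{-(L-1)/2}.\tag{12}$$

### D.3 The cost of the list

Let $\lambda>0$ be a parameter. Give the $j$th listed character the *charge*

$$\sigma_j=-\log_2\big(m_j^{-1}+\lambda^{-1/2}\big)-\frac{6\lambda L}{n},$$

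with $m_j$ as in Fact A. In Section D.4 we choose $\lambda$ so that always $\sigma_j\ge1/2$ and $2L/n\le1/2$.

Let $E$ be the antichain of first nodes at which the total charge exceeds $c+2L/n$. The compressor aborts on reaching such a node, before making its queries. At a node of $E$, let $r$ be the least index at which the threshold is exceeded. Then $r\le2c+2\le4c$. We now bound $P(E)$.

When $\chi_j$ is listed at a node $\pi$, choose unit complex numbers $\omega_{ij}$ with $\omega_{ij}\phi_i(\chi_j)=|\phi_i(\chi_j)|$. Define

$$Y_j=\sum_{i=1}^n\big(1-\operatorname{Re}(\omega_{ij}\chi_j(x_i))\big).$$

**Along the actual path, each $Y_j$ is likely to be small.** Under $P$ conditioned on $\pi$, the summands are independent, lie in $[0,2]$, and have total mean at most $L$. Since $e^{u/2}\le1+u$ on $[0,2]$, we have $\mathbb E[e^{Y_j/2}\mid\pi]\le e^L$. Thus

$$P(Y_j>4L\mid\pi)\le e^{-L}.$$

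For each $j$, the nodes at which a $j$th character is listed form an antichain. So the probability that some listed character with $j\le4c$ has $Y_j>4L$ is at most $4ce^{-L}$.

**For a fixed list, the $Y_j$ are unlikely all to be small.** The superlevel sets of the function $\theta\mapsto e^{-\lambda(1-\cos\theta)}$ are arcs. An arc of normalized length $l$ contains at most $ml+1$ of any $m$ equally spaced points. Integrating over levels, the average of the function over such points is at most

$$\frac1m+\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\lambda(1-\cos\theta)}\,d\theta\le\frac1m+\lambda^{-1/2},$$

where we used $1-\cos\theta\ge2\theta^2/\pi^2$.

Fix a node of $E$. This fixes $\chi_j$ and $\omega_{ij}$ for $j\le r$, so $Y_1,\dots,Y_r$ are fixed functions on $G^n$. Evaluate them on unconditioned uniform inputs. Fact A and the independence of the workers give

$$\mathbb E\,e^{-\lambda(Y_1+\dots+Y_r)}\le\prod_{j\le r}\big(m_j^{-1}+\lambda^{-1/2}\big)^n .$$

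By Markov's inequality and $e^4\le2^6$,

$$P(Y_1,\dots,Y_r\le4L)\le2^{-n(\sigma_1+\dots+\sigma_r)}\le2^{-nc-2L}.$$

Summing over the at most $2^{nc}$ nodes of $E$, we conclude that

$$P(E)\le4ce^{-L}+4^{-L}\le5ce^{-L}.$$

By (11) and (12), the total simulation error, including aborts, is at most

$$\big(nc\sqrt e+\sqrt{5c}\big)2^ce^{-L/2}\le3nc\,2^ce^{-L/2}=\epsilon .$$

### D.4 Choice of parameters

Note that $L=2\ln n+O(c+\log(1/\epsilon))$.

**Part (a).** Take $\lambda=64$. For large enough $C$, the hypothesis gives $n\ge2400L$. Then

$$\sigma_j\ge\log_2(8/5)-0.16>1/2 .$$

The queried characters have total charge at most $c+2L/n$. So there are at most $2c+4L/n\le3c$ of them.

**Part (b).** Take $\lambda=(8q/\epsilon)^2$. For large enough $C$, the hypothesis gives $6\lambda L/n\le\epsilon/20$, and in particular $2L/n\le\epsilon/4$. Since $2\le m_j\le q$,

$$\sigma_j\ge\log_2m_j-\log_2(1+\epsilon/8)-\epsilon/20\ge(1-\epsilon/4)\log_2m_j\ge1/2 .$$

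The bit cost is therefore at most

$$\frac{c+2L/n}{1-\epsilon/4}\le\frac{1+\epsilon/4}{1-\epsilon/4}\,c\le(1+\epsilon)c.\qquad∎$$
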